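\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\Q{\mathsf{Q}}
\def\R{\mathbb{R}}
\def\G{\mathbb{G}}
\def\d{\mathrm{d}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}

\title{THE PRICE OF AN UNKNOWN DEMAND TREND:\\ INFORMATION BOUNDS FOR TWO-SIDED\\ SINGULAR INVENTORY CONTROL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an unknown demand trend costs when an inventory can be raised and lowered at proportional cost. Consider a Brownian inventory with an arbitrary bounded, hidden, time-varying drift, and any convex holding cost $C$ steep enough to make both controls worthwhile. We prove that optimising against a forecast of the trend loses, relative to a manager who knows the trend, at most a constant times the discounted mean square error of the forecast. Conversely, every policy yields a forecast whose error is at most a constant times its regret, up to a roughness term for the trend and an additive constant. The constants are uniform in the law of the trend and in small discount rates. For a trend independent of the noise, the price of partial observation is therefore at most linear in the discounted mutual information between trend and observations. The two are comparable for every bounded prior on a constant trend. For arbitrary demand processes, an inventory confined to a compact interval and a $C^2$ cost with $C''>0$, we find the best constant in the upper bound: it is the round-trip cost of one unit times $\max|C'|/C''$. An explicit rule for merging policies attains this bound. A version with a non-sharp constant holds for several products, with polyhedral adjustment costs, a strongly convex holding cost and competitors whose inventories are bounded.
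\end{abstract}

\section{Introduction}

This paper is about the cost of managing an inventory without knowing the trend of demand. For a Brownian inventory with known constant drift and proportional adjustment costs, it is optimal to reflect the stock at two constant levels \cite{HT}. Federico, Ferrari and Rodosthenous \cite{FFR} solved the case of an unobserved drift with two possible values, in which the levels become functions of the posterior probability. Calvia, Cannerozzi and Ferrari \cite{CCF} treat an ergodic problem driven by a hidden two-state Markov chain. These works describe the optimal policy for a given model of the trend. They leave open how much is lost by not seeing the trend, and how much more is lost if the model is wrong. For a general trend the filter is infinite-dimensional, so one cannot hope to answer these questions by computing free boundaries. We answer them by comparing the control problem with the problem of estimating the trend.

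\textbf{The model and the main results.} The uncontrolled inventory follows $\d S_t=\mu_t\,\d t+\eta\,\d B_t$, where the trend $\mu$ is any process bounded by a known constant. Adding a unit costs $K^+$, removing one costs $K^-$, and stock or backlog $x$ costs $C(x)$ per unit of time. The function $C$ is convex and steep enough at infinity; it may be piecewise linear. The \emph{regret} of a policy based on $S$ is its excess discounted cost over that of a manager who observes the trend, possibly including its whole future path.

Theorem \ref{thm:equiv} converts forecasts into policies and policies into forecasts. The regret of the policy built from a forecast is at most a constant times the discounted mean square error of that forecast. The error of the forecast built from a policy is at most a constant times the regret, plus a term measuring the roughness of the trend and an additive constant. For a trend independent of $B$ it follows that
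\[
\text{price of partial observation}\ \le\ M\times\text{discounted mutual information of $\mu$ and $S$}.
\]
The reverse inequality holds, with another constant, up to the same two terms, and without them for a constant trend (Theorem \ref{thm:info}). In the model of \cite{FFR} the price is thus of the order of the entropy of the prior when the discount rate is small. Per unit of time it is of order $\varepsilon\log(1/\varepsilon)$ for a two-state trend switching at a small rate $\varepsilon$, and the minimax regret over $\varepsilon$-Lipschitz trends is of order $\varepsilon^{2/3}$.

We then allow arbitrary demand. If the inventory must stay in a compact interval on which $C$ is of class $C^2$ with $C''>0$, the smallest constant in the upper bound that is valid for all demand processes and horizons is
\[
\Lambda=(K^++K^-)\max\frac{|C'|}{C''}
\]
(Theorem \ref{thm:sharp}). Behind this is a pathwise fact: any $n$ policies can be merged into one whose cost exceeds that of the best of them by at most $\Lambda\log n$, on every demand path and at every time.

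\textbf{Earlier work and overview of the analysis.} Regret bounds for singular control have been obtained by estimating an unknown characteristic and inserting it into the solution of the problem with known dynamics. See \cite{CST} for diffusions and L\'evy processes, and \cite{PYY} for a Brownian motion with unknown constant coefficients. The results closest to Theorem \ref{thm:equiv}(i) are those of Cao, \v{S}i\v{s}ka, Szpruch and Treetanthiploet \cite{CSST} for market making and of Lee \cite{Lee} for trading with transaction costs. They bound regret by the integrated squared error of a constant finite-dimensional parameter, plus a remainder. Our upper bound has no remainder and assumes no parametric, Markovian or stationary structure, and it has a converse that applies to every policy. We do not cover drifts that depend on the controlled state, which are treated in \cite{CST}.

A linear relation between the value of information and Shannon information is classical for logarithmic investors \cite{BC,PK,AIS}. To our knowledge it is new for singular inventory control. Our merging rule builds on the exponential weights of Vovk \cite{Vovk} and on the universal portfolios of Cover \cite{Cover} and of Blum and Kalai \cite{BK}. For general movement costs, Blum and Burch \cite{BB} merge online algorithms at the price of a multiplicative loss. In discrete time, curvature of the loss is known to give logarithmic regret against a fixed action in spite of switching costs \cite{AHM}. Here time is continuous, competitors may move arbitrarily often, the loss is additive, and its constant is optimal.

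Our main tool for Brownian demand is the marginal cost of inventory along a given policy. Along an optimal policy this is the value of the Dynkin game used in \cite{KW,FFR}, and it satisfies first-order conditions of the type found in \cite{BR}. We use the marginal cost computed under a wrong model as a dual variable under the true one, in the spirit of \cite{BS}. The resulting error involves the volatility of the marginal cost, which in Markovian models is given by second derivatives of the value function. Proposition \ref{prop:coer} controls this term without any regularity theory. It also shows that the noise makes the problem strongly convex at the optimum even when $C$ is piecewise linear.

\textbf{Plan of the paper.} Section \ref{sec:model} contains the model and the theorems, and Section \ref{sec:shadow} the coercivity estimate. Sections \ref{sec:upper} and \ref{sec:lower} prove the two conversions. Section \ref{sec:info} derives the information bounds and gives examples. Section \ref{sec:path} treats arbitrary demand. Two technical proofs are in the appendix.

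\section{Problem Formulation and Main Results}\label{sec:model}

Throughout, $K^+,K^->0$ and $K:=K^++K^-$. For a right-continuous function $P$ of locally bounded variation with $P_{0-}=0$, we write $P=P^+-P^-$ for its minimal decomposition. Integrals against $\d P^\pm$ include the time $0$.

\subsection{Brownian demand with a hidden trend}

Fix $\eta,\kappa,\rho_0>0$, an initial level $S_0\in\R$ and a discount rate $\rho\in(0,\rho_0]$. The following \textbf{standing assumption} applies to the Brownian setting. It is weaker than the one in \cite{FFR}.

\begin{assumption}\label{ass:C}
The function $C:\R\to[0,\infty)$ is convex, and its right derivative satisfies $C'(-\infty)<-\rho_0K^+$ and $C'(+\infty)>\rho_0K^-$.
\end{assumption}

A \emph{model} is a probability space with a filtration $\G=(\mathcal G_t)$, a $\G$-Brownian motion $B$ and a progressively measurable process $\mu$ with $|\mu|\le\kappa$. Filtrations are taken right-continuous and augmented by the null sets of all finite horizons. We put
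\[
S_t=S_0+\int_0^t\mu_s\,\d s+\eta B_t,\qquad \|f\|^2:=\E\int_0^\infty e^{-\rho t}f_t^2\,\d t .
\]
A \emph{control} is a $\G$-adapted process $P$ as above. Its inventory is $X=S+P$, and its cost is
\[
J(P):=\E\int_0^\infty e^{-\rho t}\big(C(X_t)\,\d t+K^+\d P^+_t+K^-\d P^-_t\big).
\]
Let $V^\G$ be the infimum of $J$ over all controls. If $\mu$ is independent of $B$, then $\mathcal G_0$ may contain the whole path of $\mu$.

A \emph{policy} is a control given by a nonanticipative functional of $S$. A \emph{forecast} is a progressively measurable functional $m$ of $S$ with values in $[-\kappa,\kappa]$. By Girsanov's theorem the laws of $S$ in all models are equivalent on finite horizons, so policies and forecasts are defined in all models at once. A forecast $m$ also defines a model of its own: path space with its natural filtration and the law $\Q^m$ under which $S$ has drift $m$. We set
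\[
\Reg(P):=J(P)-V^\G,\qquad V:=\inf\{J(P):P\text{ a policy}\},
\]
so that $V-V^\G$ is the price of partial observation. The \emph{roughness} of the trend is
\[
\mathcal E(\mu):=\inf_\vartheta\big(\|\mu-\vartheta\|^2+\|\dot\vartheta\|^2\big),
\]
where $\vartheta$ ranges over adapted, absolutely continuous processes with $|\vartheta|\le\kappa$. It vanishes if $\mu$ does not depend on time.

In the Brownian setting, $c$ and $M$ denote positive constants that may change from line to line and \emph{depend only on} $C,K^\pm,\eta,\kappa,\rho_0$. In particular they do not depend on $\rho$, on $S_0$ or on the model.

\begin{theorem}\label{thm:equiv}
Under Assumption \ref{ass:C} the following hold.
\begin{enumerate}
\item[(i)] For every forecast $m$ there is a policy $P^m$, optimal under $\Q^m$, such that in every model
\[
\Reg(P^m)\le M\|\mu-m\|^2 .
\]
\item[(ii)] For every policy $P$ there is a forecast $m$ such that in every model
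\[
\|\mu-m\|^2\le M\big(\Reg(P)+\mathcal E(\mu)+1\big).
\]
\end{enumerate}
\end{theorem}

Let $I(\cdot\,;\cdot)$ denote mutual information in nats, and put $\mathcal I:=\int_0^\infty\rho e^{-\rho T}I(\mu;S_{[0,T]})\,\d T$.

\begin{theorem}\label{thm:info}
Under Assumption \ref{ass:C}, in every model in which $\mu$ is independent of $B$,
\[
c\,\mathcal I-M\big(\mathcal E(\mu)+1\big)\le V-V^\G\le M\,\mathcal I .
\]
If $\mu$ does not depend on time, then $c\,\mathcal I\le V-V^\G\le M\,\mathcal I$ for every prior on $[-\kappa,\kappa]$.
\end{theorem}

\subsection{Arbitrary demand}\label{sec:model2}

Now let $S$ be any c\`adl\`ag path. Let $\mathcal X$ be a compact interval of length $\Delta>0$, and let $C\in C^2(\mathcal X)$ be nonnegative with $C''>0$. A policy is a measurable nonanticipative functional $P$ of $S$, right-continuous and of locally bounded variation, such that $X=S+P$ stays in $\mathcal X$ on every path. We put
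\[
J_T(P):=\int_0^TC(X_t)\,\d t+K^+P^+_T+K^-P^-_T,\qquad \Lambda:=K\max_{\mathcal X}\frac{|C'|}{C''}.
\]
Let $(P^\xi)$ be a jointly measurable family of policies indexed by a Polish space, and let $\nu$ be a probability measure on that space. Define
\begin{equation}\label{eq:merge}
P^\nu_t:=\frac{\Lambda}{K}\log
\frac{\int\exp\{-(J_t(P^\xi)-K^+P^\xi_t)/\Lambda\}\,\nu(\d\xi)}
{\int\exp\{-(J_t(P^\xi)+K^-P^\xi_t)/\Lambda\}\,\nu(\d\xi)} .
\end{equation}

\begin{theorem}\label{thm:sharp}
In this setting the following hold.
\begin{enumerate}
\item[(i)] $P^\nu$ is a policy, and for every path and every $T\ge0$,
\[
J_T(P^\nu)\le-\Lambda\log\int e^{-J_T(P^\xi)/\Lambda}\,\nu(\d\xi).
\]
\item[(ii)] For any joint law of $(\xi,S)$ under which $\xi$ has law $\nu$, and every $T\ge0$,
\[
\E J_T(P^\nu)\le\E J_T(P^\xi)+\Lambda\,I(\xi;S_{[0,T]}).
\]
\item[(iii)] For every $\Lambda'<\Lambda$ there are a horizon $T$, a joint law and a family $(P^\xi)$ such that every policy $P$ satisfies $\E J_T(P)>\E J_T(P^\xi)+\Lambda' I(\xi;S_{[0,T]})$.
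\end{enumerate}
\end{theorem}

In (ii), $\xi$ may be any side information, including information on future demand shocks. Since $P^\nu$ does not depend on $T$, integration against $\rho e^{-\rho T}\d T$ gives the discounted version.

For $d$ products, let $S$ and $P$ take values in $\R^d$, and drop the state constraint. Suppose that an adjustment $p$ costs $k(p):=\max_{y\in\mathcal K}y\cdot p$, where $\mathcal K$ is a polytope with $0$ in its interior. This covers orders, disposals and transshipments at positive proportional costs. Put $J_T(P):=\int_0^TC(X_t)\,\d t+\int_{[0,T]}k(\d P_t)$.

\begin{theorem}\label{thm:multi}
Let $C:\R^d\to[0,\infty)$ be strongly convex and let $R>0$. There is $\Lambda_R<\infty$, depending only on $C$, $\mathcal K$ and $R$, with the following property. For every family of policies with $|S+P^\xi|\le R$, every $\nu$ and every $\varepsilon>0$, there is a policy $P$ such that, for every path and every $T$,
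\[
J_T(P)\le-\Lambda_R\log\int e^{-J_T(P^\xi)/\Lambda_R}\,\nu(\d\xi)+\varepsilon .
\]
This policy satisfies the bound of Theorem \ref{thm:sharp}(ii) with $\Lambda_R$ in place of $\Lambda$, up to the additive error $\varepsilon$.
\end{theorem}

The inventory of $P$ in Theorem \ref{thm:multi} is bounded, but it may leave the ball of radius $R$.

\section{Shadow Prices and a Coercivity Estimate}\label{sec:shadow}

Sections \ref{sec:shadow}--\ref{sec:info} concern the Brownian setting. We begin by comparing an arbitrary control with a reference control that satisfies the first-order conditions up to an error.

\begin{definition}
A \emph{shadow pair} $(N,y)$ consists of a control $N$ with finite cost and bounded inventory $Y:=S+N$, and a continuous adapted process $y$, such that
\begin{gather}
-K^+\le y\le K^-,\qquad y=-K^+\ \ \d N^+\text{-a.e.},\qquad y=K^-\ \ \d N^-\text{-a.e.},\label{eq:compl}\\
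\d y_t=\big(\rho y_t-C'(Y_t)+h_t\big)\d t+z_t\,\d B_t,\qquad \|h\|+\|z\|<\infty.\label{eq:y}
\end{gather}
We call $h$ the \emph{defect} of the pair.
\end{definition}

Given such a pair and a control $P$ with finite cost, we put $\delta:=P-N$ and
\begin{gather*}
D_a(x):=C(x+a)-C(x)-aC'(x)\ge0,\qquad \d A:=(K^++y)\,\d P^++(K^--y)\,\d P^-\ge0,\\
\Sigma:=\E\int_0^\infty e^{-\rho t}\big(D_{\delta_t}(Y_t)\,\d t+\d A_t\big)\ge0 .
\end{gather*}

\begin{lemma}\label{lem:id}
If $h$ or $\delta$ is bounded, then $J(P)-J(N)=\Sigma+\E\int_0^\infty e^{-\rho t}\delta_th_t\,\d t$.
\end{lemma}

\begin{proof}
The adjustment cost of $P$ is $\d A-y\,\d P$, and by \eqref{eq:compl} that of $N$ is $-y\,\d N$. Hence
\[
J(P)-J(N)=\Sigma+\E\int_0^\infty e^{-\rho t}\big(C'(Y_t)\delta_t\,\d t-y_t\,\d\delta_t\big).
\]
Now apply the product rule to $e^{-\rho t}y_t\delta_t$ and use \eqref{eq:y}. The process $e^{-\rho t}|\delta_t|$ tends to zero and is dominated by the integrable variable $\int_0^\infty e^{-\rho s}|\d\delta_s|$. Localisation and dominated convergence therefore remove the boundary term and the stochastic integral.
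\end{proof}

\subsection{Confinement and separation}

Choose $c_1>0$ with $C'(-\infty)<-\rho_0K^+-c_1$ and $C'(+\infty)>\rho_0K^-+c_1$. Choose $\ell\ge1$ and a nondecreasing function $w_0\in C^2([0,\ell])$ going from $-K^+$ to $K^-$, such that
\[
w_0'(0)=w_0'(\ell)=0,\qquad \tfrac12\eta^2|w_0''|+\kappa|w_0'|\le c_1 .
\]
Finally choose $R>\ell$ and $L$ such that
\begin{equation}\label{eq:RL}
C'(-R+\ell)\le-\rho_0K^+-c_1,\qquad C'(R-\ell)\ge\rho_0K^-+c_1,\qquad L\ge\rho_0K+\sup_{[-3R,3R]}|C'| .
\end{equation}
All constants below depend on $C$ only through $c_1$, $R$ and $L$. We take $R$ and $L$ so large that \eqref{eq:RL} also holds for all the smooth approximations
\begin{equation}\label{eq:Cn}
C_n(x):=(C*\varphi_n)(x)+x^2/n,
\end{equation}
where $\varphi_n$ is a smooth probability density supported in $[-1/n,1/n]$.

By \emph{reflection} in a band we mean the solution of the two-sided Skorokhod problem, with an initial jump to the nearest point of the band if necessary; see \cite{BKR}. Reflection in a fixed band has finite cost, as It\^o's formula for the squared distance to the midpoint shows.

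\begin{lemma}\label{lem:conf}
Let $\underline N$ and $\overline N$ be the policies that reflect $S$ in $[-R,-R+\ell]$ and in $[R-\ell,R]$. For every control $P$, the control $\widetilde P:=(P\vee\underline N)\wedge\overline N$ keeps the inventory in $[-R,R]$ and satisfies $J(\widetilde P)\le J(P)$.
\end{lemma}

\begin{proof}
The first claim is clear. For the second, assume $J(P)<\infty$. With $Y=S+\underline N$ and $y=w_0(Y+R)$, It\^o's formula shows that $(\underline N,y)$ is a shadow pair with bounded defect
\[
h=\tfrac12\eta^2w_0''+\mu w_0'-\rho w_0+C'(Y)\le0 .
\]
By Lemma \ref{lem:id}, no control below $\underline N$ is cheaper than $\underline N$. Thus $J(P\wedge\underline N)\ge J(\underline N)$.

For convex $f$ one has $f(a\vee a'-b\vee b')+f(a\wedge a'-b\wedge b')\le f(a-b)+f(a'-b')$. Applying this to the positive and negative parts of increments gives
\[
(P\vee\underline N)^\pm_t+(P\wedge\underline N)^\pm_t\le P^\pm_t+\underline N^\pm_t .
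\]
The holding costs of the two pairs of controls have the same sum, and $\int e^{-\rho t}\d P^\pm_t=\rho\int e^{-\rho t}P^\pm_t\d t$. Hence $J(P\vee\underline N)+J(P\wedge\underline N)\le J(P)+J(\underline N)$, and so $J(P\vee\underline N)\le J(P)$. The argument for $\overline N$, whose defect is nonnegative, is symmetric.
\end{proof}

The next lemma finds a central interval on which intervening is strictly wasteful, whatever the model.

\begin{lemma}\label{lem:sep}
There are constants $c_0,r>0$ and, for each $\rho$, points $u<v$ with $[u-8r,v+8r]\subset[-R,R]$, such that
\begin{equation}\label{eq:uv}
C'(u)+\rho K^+\le-c_0,\qquad C'(v)-\rho K^-\ge c_0,
\end{equation}
and such that, in any model, every shadow pair with $h=0$ and $|Y|\le R$ satisfies
\begin{equation}\label{eq:sep}
K^++y_t\ge c_0\ \text{ if }Y_t\ge u-4r,\qquad K^--y_t\ge c_0\ \text{ if }Y_t\le v+4r .
\end{equation}
\end{lemma}

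\begin{proof}
We construct $u$. The construction of $v$ is symmetric, and $u<v$ then follows from \eqref{eq:uv}.

Let $f:=\max\{-C'-\rho K^+,0\}$. This function is nonincreasing, is at least $c_1$ on $(-\infty,-R+1]$, is at most $L$ on $[-R,R]$, and vanishes at $R$. For $\varepsilon\in(0,c_1/2]$ define $x_0<u$ in $[-R,R]$ by $\int_{x_0}^\infty f=2\varepsilon$ and $\int_u^\infty f=\varepsilon$. With $r:=\varepsilon/(8L)$ we have $u-x_0\ge8r$ and $f(u)\ge\varepsilon/(2R)$.

Let $\psi\in C^1(\R)$ vanish on $(-\infty,x_0]$ and solve $\frac12\eta^2\psi''=\kappa\psi'+\rho_0\psi+f$ on $(x_0,\infty)$, with $\psi'$ absolutely continuous. Then $\psi,\psi'\ge0$, and $\psi(R)\le M\varepsilon$ by Gronwall's lemma. Fix $\varepsilon$ so small that $\psi(R)\le K$. Since $\psi''\ge\varepsilon/(R\eta^2)$ on $(x_0,u)$, we have $\psi\ge c$ on $[u-4r,\infty)$. It remains to show that $K^++y_t\ge\psi(Y_t)$.

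Fix $t$, and for $s\ge t$ put $\widehat Y_s:=Y_t+S_s-S_t$. Let
\[
\sigma:=\inf\{s>t:N^-_s>N^-_t\},\qquad \tau:=\inf\{s\ge t:\widehat Y_s\le x_0\}.
\]
On $[t,\sigma)$ we have $\widehat Y\le Y\le R$, so $\sigma\wedge\tau<\infty$ a.s. Up to that time, the drift of $e^{-\rho s}(K^++y_s-\psi(\widehat Y_s))$ is at most $e^{-\rho s}(f(Y_s)-f(\widehat Y_s))\le0$. This bounded supermartingale is nonnegative at $\sigma\wedge\tau$, because $\psi(\widehat Y_\tau)=0$, while $y_\sigma=K^-$ and $\psi(R)\le K$. Hence it is nonnegative at $t$. By right-continuity the inequality holds for all $t$ simultaneously.
\end{proof}

\begin{remark}\label{rem:finite}
Under \eqref{eq:compl} and \eqref{eq:sep}, after time $0$ the control $N^+$ moves $Y$ only within $(-\infty,u-4r)$, and $N^-$ only within $(v+4r,\infty)$. Let $g$ be smooth, with $g'=-1$ on $(-\infty,u]$ and $g'=1$ on $[v,\infty)$. Then
\[
\d g(Y)=g'(Y)\,\d S+\tfrac12\eta^2g''(Y)\,\d t-\d N^+-\d N^- .
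\]
So \eqref{eq:compl}, \eqref{eq:sep} and $|Y|\le R$ imply $J(N)<\infty$ in any model.
\end{remark}

\subsection{The coercivity estimate}

\begin{proposition}\label{prop:coer}
Let $(N,y)$ be a shadow pair that satisfies $|Y|\le R$ and \eqref{eq:sep}. Let $P$ be a control with finite cost and inventory in $[-R,R]$. Then
\[
\|\delta\|^2+\|\delta z\|^2\le M(\Sigma+H),\qquad\text{where } H:=\E\int_0^\infty e^{-\rho t}\delta_t^2|h_t|\,\d t .
\]
\end{proposition}

\begin{proof}
Put $Z:=[u-r,v+r]$, and note that $|\delta|\le2R$.

\emph{Step 1. The central interval.} We show that
\begin{equation}\label{eq:central}
\|\delta\1_Z(Y)\|^2\le M\Sigma .
\end{equation}
Fix $t$ and work on $\{Y_t\in Z\}$. Let $\tau$ be the minimum of $t+1$ and the first time $s\ge t$ at which $Y_t+S_s-S_t$ leaves $(u-4r,v+4r)$. By \eqref{eq:compl}, \eqref{eq:sep} and the continuity of $y$, the control $N$ is constant on $[t,\tau]$, and $\d A\ge c_0|\d\delta|$ on $(t,\tau]$.

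Put $a:=r\delta_t/(2R)$, so that $|a|\le r$. For $|x|\le R$, the function $b\mapsto D_b(x)$ is convex, has its minimum at $0$, and is $2L$-Lipschitz on $[-2R,2R]$. Therefore, for $s\in[t,\tau]$,
\begin{equation}\label{eq:Da}
D_a(Y_s)\le D_{\delta_t}(Y_s)\le D_{\delta_s}(Y_s)+M(A_\tau-A_t).
\end{equation}
If $\mu=0$, the local time of $Y$ during $[t,\tau]$ at any given level in $Z$ exceeds $c$ with conditional probability at least $c$. By Girsanov's theorem and the Cauchy--Schwarz inequality, the same holds whenever $|\mu|\le\kappa$. The occupation formula gives
\[
\E\Big[\int_t^\tau D_a(Y_s)\,\d s\,\Big|\,\mathcal G_t\Big]\ge c\int_ZD_a(x)\,\d x .
\]
For $a>0$, \eqref{eq:uv} yields
\[
\int_ZD_a(x)\,\d x=\int_0^a\Big(\int_{v+r}^{v+r+b}C'(x)\,\d x-\int_{u-r}^{u-r+b}C'(x)\,\d x\Big)\d b\ge c_0a^2,
\]
and the case $a<0$ is the same. Together with \eqref{eq:Da}, this gives
\[
\delta_t^2\1_Z(Y_t)\le M\,\E\Big[\int_t^{t+1}D_{\delta_s}(Y_s)\,\d s+A_{t+1}-A_t\,\Big|\,\mathcal G_t\Big].
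\]
Multiplying by $e^{-\rho t}$, integrating and taking expectations proves \eqref{eq:central}.

\emph{Step 2. Test processes.} Let $q$ be a continuous It\^o process such that
\begin{equation}\label{eq:q}
0\le q\le M\min\{K^++y,\,K^--y\}.
\end{equation}
Write $e^{-\rho t}\Gamma_t$ for the drift of $e^{-\rho t}q_t$, and suppose that it is integrable. By \eqref{eq:compl} we have $q\,|\d N|=0$, so $q\,|\d(\delta^2)|\le4Rq\,|\d P|\le M\,\d A$. The product rule for $e^{-\rho t}q_t\delta_t^2$, with $\delta_{0-}=0$ and localisation, therefore gives
\begin{equation}\label{eq:test}
\Big|\E\int_0^\infty e^{-\rho t}\delta_t^2\,\Gamma_t\,\d t\Big|\le M\Sigma .
\end{equation}

\emph{Step 3. The volatility.} Take $q=(K^++y)(K^--y)$. Then $|\Gamma+z^2|\le M(1+|h|)$, and \eqref{eq:test} gives
\begin{equation}\label{eq:vol}
\|\delta z\|^2\le M\big(\|\delta\|^2+\Sigma+H\big).
\end{equation}

\emph{Step 4. The outer region.} Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,u-r]$ and to $0$ on $[v+r,\infty)$, with $|\zeta'|+|\zeta''|\le M$. Take
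\[
q=\zeta(Y)(K^++y)+(1-\zeta(Y))(K^--y).
\]
By Remark \ref{rem:finite}, $N$ does not move $\zeta(Y)$, so $q$ is a continuous It\^o process. It satisfies \eqref{eq:q} because of \eqref{eq:sep}. We have
\[
\Gamma=-C'(Y)-\rho K^++h\ \text{ on }\{Y<u-r\},\qquad \Gamma=C'(Y)-\rho K^--h\ \text{ on }\{Y>v+r\}.
\]
In both cases $\Gamma\ge c_0-|h|$, by \eqref{eq:uv}. On $\{Y\in Z\}$ we have $|\Gamma|\le M(1+|z|+|h|)$. Hence \eqref{eq:test}, the Cauchy--Schwarz inequality and \eqref{eq:central} give
\[
\|\delta\|^2\le M\big(\Sigma+H+\sqrt\Sigma\,\|\delta z\|\big).
\]
Since $\|\delta z\|<\infty$, the claim follows from this bound, \eqref{eq:vol} and Young's inequality.
\end{proof}

\section{From Forecasts to Policies}\label{sec:upper}

We first construct the optimal policy for a forecast, together with its shadow price. The argument is standard; compare \cite{BR,KW}.

\begin{lemma}\label{lem:foc}
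Let $m$ be a forecast and put $W_t:=(S_t-S_0-\int_0^tm_s\,\d s)/\eta$. Under $\Q^m$ there is an optimal policy $N$ with $|Y|\le R$, and a continuous adapted process $y$ that satisfies \eqref{eq:compl} and
\begin{equation}\label{eq:yW}
\d y_t=\big(\rho y_t-C'(Y_t)\big)\d t+z_t\,\d W_t .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:conf} there is a minimising sequence $(P^n)$ with inventories in $[-R,R]$. For each $t$, the variables $P^{n,\pm}_t$ are bounded in $L^1$. By Koml\'os' theorem, the Ces\`aro means of a subsequence converge a.s.\ at all rational times. The right-continuous regularisations of the limits are adapted and nondecreasing, and convergence holds at their continuity points. Their difference $N$ satisfies $|Y|\le R$, and it is optimal by convexity and Fatou's lemma.

With $(\mathcal F_t)$ the filtration of $S$, put
\[
y_t:=\E^{\Q^m}\Big[\int_t^\infty e^{-\rho(s-t)}C'(Y_s)\,\d s\,\Big|\,\mathcal F_t\Big].
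\]
The martingale representation property survives a locally equivalent change of measure. So $y$ has a continuous version satisfying \eqref{eq:yW}.

By the occupation formula, $Y$ spends no time at the countably many kinks of $C$. Hence, for a bounded monotone adapted process $\beta$, the derivative at $\varepsilon=0$ of the holding cost of $N+\varepsilon\beta$ is
\[
\E^{\Q^m}\int_0^\infty e^{-\rho t}C'(Y_t)\beta_t\,\d t=\E^{\Q^m}\int_0^\infty e^{-\rho t}y_t\,\d\beta_t .
\]
Optimality against $\beta=\pm\1_F\1_{[t,\infty)}$, $F\in\mathcal F_t$, gives $-K^+\le y_t\le K^-$. Optimality against $\beta=-(N^+\wedge n)$ gives $\E^{\Q^m}\int e^{-\rho t}(K^++y)\,\d(N^+\wedge n)\le0$ for all $n$, so $y=-K^+$ holds $\d N^+$-a.e. The choice $\beta=N^-\wedge n$ gives the last condition in \eqref{eq:compl}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}(i)]
Let $P^m:=N$ be the policy of Lemma \ref{lem:foc}. In any model we have $\d W=\d B+\alpha\,\d t$, where $\alpha:=(\mu-m)/\eta$ is bounded. The relations \eqref{eq:compl}, \eqref{eq:yW} and $|Y|\le R$ are almost sure statements about $S$ on finite horizons, so they hold in every model. Thus the equation in \eqref{eq:y} holds with $h=\alpha z$. It\^o's formula for $e^{-\rho t}y_t^2$ shows that $\|z\|<\infty$.

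Under $\Q^m$ the defect vanishes, so Lemma \ref{lem:sep} gives \eqref{eq:sep}. This property also transfers to every model, and then $J(N)<\infty$ by Remark \ref{rem:finite}. Hence $(N,y)$ is a shadow pair in every model, and Proposition \ref{prop:coer} applies to it.

Fix a model and a control $P$ with finite cost and inventory in $[-R,R]$. Since $H\le2R\|\delta z\|\|\alpha\|$, Lemma \ref{lem:id} and Proposition \ref{prop:coer} give
\[
J(N)-J(P)\le\|\delta z\|\|\alpha\|-\Sigma\le(1+2R)\|\delta z\|\|\alpha\|-c\|\delta z\|^2\le M\|\alpha\|^2 .
\]
By Lemma \ref{lem:conf}, the infimum of $J(P)$ over such controls is $V^\G$.
\end{proof}

\section{From Policies to Forecasts}\label{sec:lower}

The optimal band for a known constant trend moves down as the trend increases. A good policy must track this band, so the trend can be read off its inventory. We need the following quantitative form of the classical solution \cite{HT}. It is proved in Appendix \ref{app:band}.

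\begin{lemma}\label{lem:band}
Suppose that $C$ is smooth and $\inf C''>0$. For $|\theta|\le\kappa$ there are smooth functions $a_+(\theta)<a_-(\theta)$ with values in $[-R,R]$, and a smooth function $w(x,\theta)$, such that for $a_+(\theta)\le x\le a_-(\theta)$,
\begin{gather*}
\tfrac12\eta^2w_{xx}+\theta w_x-\rho w+C'=0,\qquad w(a_\pm(\theta),\theta)=\mp K^\pm,\qquad w_x(a_\pm(\theta),\theta)=0,\\
0\le w_x\le M,\qquad |w_\theta|\le M,\qquad -M\le a_\pm'\le-c .
\end{gather*}
Moreover, \eqref{eq:sep} holds with $(x,w(x,\theta))$ in place of $(Y_t,y_t)$. The constants depend on $C$ only through $c_1$, $R$ and $L$.
\end{lemma}

We also use an elementary comparison principle.

\begin{lemma}\label{lem:comp}
Let $X$ and $X'$ be reflections, in bands with continuous barriers, of continuous paths with the same increments. Suppose that on $[s,t]$ the difference of the lower barriers and the difference of the upper barriers lie in $[\varepsilon_1,\varepsilon_2]$. If $X_s-X'_s\in[\varepsilon_1,\varepsilon_2]$, or if each path touches its lower barrier during $[s,t]$, then $X_t-X'_t\in[\varepsilon_1,\varepsilon_2]$.
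\end{lemma}

\begin{proof}
The difference $X-X'$ increases only when $X$ is at its lower barrier or $X'$ is at its upper barrier. At all such times $X-X'\le\varepsilon_2$. Hence this inequality persists once it holds. The same argument applies to $X-X'\ge\varepsilon_1$.
\end{proof}

Let $F(s,t)$ be the event that $S_{s'}-S_{t'}\le2R$ for all $s\le s'\le t'\le t$, and let $\tau_0$ be the infimum of the times $t$ for which $F(0,t)$ fails. In each unit of time, $S$ falls by more than $2R$ with conditional probability at least $c$. Thus
\begin{equation}\label{eq:forget}
\P\big(F(s,t)\,|\,\mathcal G_s\big)\le Me^{-c(t-s)},\qquad \E[\tau_0\,|\,\mathcal G_0]\le M .
\end{equation}
Since $|\mu-m|\le2\kappa$, Theorem \ref{thm:equiv}(ii) follows from \eqref{eq:forget} and the next result with $\varepsilon=1$.

\begin{proposition}\label{prop:lower}
For every policy $P$ and every $\varepsilon>0$ there is a forecast $m$ such that in every model
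\[
\|(\mu-m)\1_{(\tau_0,\infty)}\|^2\le M\big(\Reg(P)+\mathcal E(\mu)+\varepsilon\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1. Reductions.} The truncation in Lemma \ref{lem:conf} maps policies to policies and does not depend on the model. So we may assume that the inventory $X$ of $P$ stays in $[-R,R]$. By the same lemma, $V^\G$ can be computed over controls with this property, both for $C$ and for the costs $C_n$ of \eqref{eq:Cn}. Replacing $C$ by $C_n$ thus changes $\Reg(P)$ by at most $2\rho^{-1}\sup_{[-R,R]}|C-C_n|$ in every model. This is less than $\varepsilon$ for large $n$. Hence we may assume that Lemma \ref{lem:band} applies.

\emph{Step 2. The forecast.} Let $X^\theta$ be the reflection of $a_+(\theta)+S-S_0$ in $[a_+(\theta),a_-(\theta)]$. By Lemmas \ref{lem:band} and \ref{lem:comp},
\[
c(\theta'-\theta)\le X^\theta_t-X^{\theta'}_t\le M(\theta'-\theta)\qquad\text{for }\theta<\theta' .
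\]
Let $m_t$ be the unique minimiser of $|X_t-X^\theta_t|$ over $|\theta|\le\kappa$. This is a forecast, and
\begin{equation}\label{eq:read}
|m_t-\theta|\le M|X_t-X^\theta_t|\qquad\text{for all }|\theta|\le\kappa .
\end{equation}

\emph{Step 3. An informed competitor.} Fix a model with $\Reg(P)<\infty$. Fix $\vartheta$ as in the definition of $\mathcal E(\mu)$, with $\mathcal E_\vartheta:=\|\mu-\vartheta\|^2+\|\dot\vartheta\|^2<\infty$. Let $N$ reflect $S$ in the moving band $[a_+(\vartheta_t),a_-(\vartheta_t)]$, and put $y_t:=w(Y_t,\vartheta_t)$. Then \eqref{eq:compl} and \eqref{eq:sep} hold. Since $w_x$ vanishes at the barriers, It\^o's formula and Remark \ref{rem:finite} show that $(N,y)$ is a shadow pair, with
\[
h=(\mu-\vartheta)w_x+\dot\vartheta\,w_\theta,\qquad \|h\|^2\le M\mathcal E_\vartheta .
\]
Lemma \ref{lem:id} and Proposition \ref{prop:coer} give
\[
\Reg(P)\ge J(P)-J(N)\ge c\|\delta\|^2-(1+2R)\|\delta\|\|h\| .
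\]
Therefore
\begin{equation}\label{eq:XY}
\|X-Y\|^2\le M\big(\Reg(P)+\mathcal E_\vartheta\big).
\end{equation}

\emph{Step 4. Freezing the band.} Fix $t>\tau_0$. If $F(s,t)$ fails, then $Y$ and $X^{\vartheta_t}$ both touch their lower barriers during $[s,t]$, because they stay in $[-R,R]$. On $[s,t]$ their barriers differ by at most $M\int_s^t|\dot\vartheta|$. Apply Lemma \ref{lem:comp} and let $s$ approach the supremum of such times. This gives
\[
|Y_t-X^{\vartheta_t}_t|\le M\int_0^t\1_{F(s,t)}|\dot\vartheta_s|\,\d s .
\]
By the Cauchy--Schwarz inequality with weight $1+(t-s)^2$, and by \eqref{eq:forget},
\begin{align*}
\E\int_{\tau_0}^\infty e^{-\rho t}|Y_t-X_t^{\vartheta_t}|^2\d t
&\le M\,\E\int_0^\infty e^{-\rho s}\dot\vartheta_s^2\int_s^\infty\big(1+(t-s)^2\big)\P\big(F(s,t)\,|\,\mathcal G_s\big)\,\d t\,\d s\\
&\le M\|\dot\vartheta\|^2 .
\end{align*}
Finally, \eqref{eq:read} gives $|\mu_t-m_t|\le|\mu_t-\vartheta_t|+M|X_t-Y_t|+M|Y_t-X^{\vartheta_t}_t|$. Combine this with \eqref{eq:XY} and take the infimum over $\vartheta$.
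\end{proof}

\section{The Price of Partial Observation}\label{sec:info}

Suppose that $\mu$ is independent of $B$, and let $\widehat\mu_t:=\E[\mu_t\,|\,S_{[0,t]}]$, viewed as a forecast. Duncan's theorem \cite{Duncan} states that $I(\mu;S_{[0,T]})=\frac1{2\eta^2}\E\int_0^T(\mu_t-\widehat\mu_t)^2\d t$. Hence
\begin{equation}\label{eq:duncan}
2\eta^2\,\mathcal I=\|\mu-\widehat\mu\|^2=\min_m\|\mu-m\|^2 .
\end{equation}
By the innovation theorem \cite{LS}, $\Q^{\widehat\mu}$ is the law of $S$. So $P^{\widehat\mu}$ is a Bayes-optimal policy, and Theorem \ref{thm:equiv}(i) also bounds its regret when the assumed law of $\mu$ is wrong.

\begin{proof}[Proof of Theorem \ref{thm:info}]
The first pair of inequalities follows from Theorem \ref{thm:equiv} and \eqref{eq:duncan}.

Now let $\mu$ be constant in time, and let $\Psi_t$ be its posterior variance. The time $\tau_0$ is a stopping time for $S$, so Proposition \ref{prop:lower} yields
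\[
\E\int_{\tau_0}^\infty e^{-\rho t}\Psi_t\,\d t\le M(V-V^\G).
\]
By \eqref{eq:forget}, $\E\int_0^{\tau_0}\Psi_t\,\d t\le\E[(\mu-\E\mu)^2\tau_0]\le M\Var(\mu)$. The event
\[
\big\{\tau_0<1,\ \ |S_t-S_0|\le2R+1\text{ for all }t\le2\big\}
\]
has probability at least $c$. On it, for $t\le2$, Bayes' formula shows that the density of the posterior with respect to the prior is at least $c$. Hence $\Psi_t\ge c\Var(\mu)$ there. Integrating over $t\in[1,2]$ gives $\Var(\mu)\le M\,\E\int_{\tau_0}^\infty e^{-\rho t}\Psi_t\,\d t$. Altogether,
\[
2\eta^2\,\mathcal I=\E\int_0^\infty e^{-\rho t}\Psi_t\,\d t\le M(V-V^\G).\qedhere
\]
\end{proof}

Below, $f(\rho)\asymp g$ means that the lower and upper limits of $f(\rho)$ as $\rho\downarrow0$ lie in $[cg,Mg]$. We fix two values $\theta_0<\theta_1$ in $[-\kappa,\kappa]$.

\begin{corollary}\label{cor:rates}
Under Assumption \ref{ass:C} the following hold.
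\begin{enumerate}
\item[(i)] Let $\mu$ be constant in time, equal to $\theta_1$ with probability $\pi$ and to $\theta_0$ otherwise, as in \cite{FFR}. Then $V-V^\G\asymp-\pi\log\pi-(1-\pi)\log(1-\pi)$.
\item[(ii)] Let $\mu$ be a Markov chain on $\{\theta_0,\theta_1\}$, independent of $B$, that switches at rate $\varepsilon$. For sufficiently small $\varepsilon$, we have $\rho(V-V^\G)\asymp\varepsilon\log(1/\varepsilon)$.
\item[(iii)] Let $\mu$ range over deterministic $\varepsilon$-Lipschitz functions bounded by $\kappa$, and let $P$ range over policies. For sufficiently small $\varepsilon$, we have $\inf_P\sup_\mu\rho\Reg(P)\asymp\varepsilon^{2/3}$.
\end{enumerate}
\end{corollary}

\begin{proof}
\emph{Proof of (i).} The whole path of $S$ determines $\mu$. So $\mathcal I$ tends to the entropy of $\mu$ as $\rho\downarrow0$.

\emph{Proof of (ii).} Put $\gamma:=(\theta_1-\theta_0)/\eta$. The posterior probability of $\theta_1$ solves $\d\Pi=\varepsilon(1-2\Pi)\,\d t+\gamma\Pi(1-\Pi)\,\d W$; see \cite{Wonham}, where the stationary filtering error is also studied. This diffusion is ergodic, with invariant density proportional to
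\[
\big(\pi(1-\pi)\big)^{-2}\exp\Big\{-\frac{2\varepsilon}{\gamma^2\pi(1-\pi)}\Big\}.
\]
Under this density, the mean of $\pi(1-\pi)$ is asymptotic to $2\gamma^{-2}\varepsilon\log(1/\varepsilon)$ as $\varepsilon\downarrow0$. By \eqref{eq:duncan}, $\lim_{\rho\downarrow0}\rho\mathcal I$ is asymptotic to $\varepsilon\log(1/\varepsilon)$. The choice $\vartheta_t=\int_0^1\mu_{(t-s)\vee0}\,\d s$ shows that $\rho\mathcal E(\mu)\le M\varepsilon$. Now apply Theorem \ref{thm:info}.

\emph{Proof of (iii).} Put $n:=\varepsilon^{-2/3}$. For $t\ge n$, the estimate $(S_t-S_{t-n})/n$, projected onto $[-\kappa,\kappa]$, has mean square error at most $(\varepsilon n)^2+\eta^2/n$. Theorem \ref{thm:equiv}(i) gives the upper bound.

For the lower bound, place on each interval $[jn,(j+1)n]$ a tent of height $\varepsilon n/2$, multiplied by an independent fair sign. Each tent has squared $L^2$-norm $1/12$, so the expected posterior variance of its sign is always at least $c$. Under this prior, every forecast has error at least $c/n$ per unit of time in the limit $\rho\downarrow0$. Since $\rho\mathcal E(\mu)\le\varepsilon^2$, averaging Theorem \ref{thm:equiv}(ii) over the prior completes the proof.
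\end{proof}

\section{Arbitrary Demand and the Sharp Constant}\label{sec:path}

We now work in the setting of Section \ref{sec:model2}. The rule \eqref{eq:merge} averages orders and disposals separately, with different weights. The proof shows that the holding cost saved by convexity pays for the adjustments caused by changes in the weights.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Proof of (i).} Let $X^\xi:=S+P^\xi$, and define the nondecreasing functions
\[
U^{\xi,\pm}_t:=\int_0^tC(X^\xi_s)\,\d s+KP^{\xi,\pm}_t=J_t(P^\xi)\pm K^\mp P^\xi_t,\qquad
U^\pm_t:=-\Lambda\log\int e^{-U^{\xi,\pm}_t/\Lambda}\,\nu(\d\xi).
\]
Then $P^\nu=(U^+-U^-)/K$ is nonanticipative, right-continuous and of locally bounded variation. Let $\nu^\pm_t$ be the probability measures proportional to $e^{-U^{\xi,\pm}_t/\Lambda}\nu(\d\xi)$. With $b:=K/\Lambda$ and $X:=S+P^\nu$, the definitions give
\[
e^{\pm bX_t}=\int e^{\pm bX^\xi_t}\,\nu^\pm_t(\d\xi).
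\]
In particular $X_t\in\mathcal X$. The inequality $C''\ge b|C'|$ says exactly that $C(x)$ is a convex function of $e^{bx}$ and also of $e^{-bx}$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
C(X_t)\le\int C(X^\xi_t)\,\nu^\pm_t(\d\xi).
\end{equation}
As measures in time, $\d e^{-U^{\xi,\pm}/\Lambda}\le-\Lambda^{-1}e^{-U^{\xi,\pm}/\Lambda}C(X^\xi)\,\d t$. Integrating in $\xi$ and using \eqref{eq:jensen} gives $\d e^{-U^\pm/\Lambda}\le-\Lambda^{-1}e^{-U^\pm/\Lambda}C(X)\,\d t$. So with $H_t:=\int_0^tC(X_s)\,\d s$, both functions $U^\pm-H$ are nondecreasing from the value $0$ at time $0-$. Their difference is $KP^\nu$. By minimality, $KP^{\nu,\pm}\le U^\pm-H$, and hence
\[
J_T(P^\nu)\le\frac{K^+}{K}U^+_T+\frac{K^-}{K}U^-_T .
\]
On the other hand, $J_T(P^\xi)=\frac{K^+}{K}U^{\xi,+}_T+\frac{K^-}{K}U^{\xi,-}_T$. H\"older's inequality with exponents $K/K^\pm$ finishes the proof.

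\emph{Proof of (ii).} For $f\ge0$ and any probability measure $\nu'$, Jensen's inequality gives
\[
-\Lambda\log\int e^{-f/\Lambda}\,\d\nu\le\int f\,\d\nu'+\Lambda\,\mathrm{KL}(\nu'\,|\,\nu).
\]
Take $f(\xi)=J_T(P^\xi)$, let $\nu'$ be the conditional law of $\xi$ given $S_{[0,T]}$, and take expectations.

\emph{Proof of (iii).} Write $\mathcal X=[l,l+\Delta]$. Choose an interior point $x_0$ with $C'(x_0)\ne0$ and $K|C'(x_0)|/C''(x_0)>\Lambda'$. By symmetry we may assume that $\lambda_0:=-C'(x_0)/K>0$. Let $S=l$ on $[0,T)$. At time $T$, let $S$ jump to $l+2\Delta$ with probability $q$, and to $l-\Delta$ otherwise.

A policy is deterministic before $T$. Let $\bar x$ be the supremum of its inventory on $[0,T)$. Its holding cost is at least $T\min_{[l,\bar x]}C$. Its adjustment cost is at least $K(\bar x-l)+K^-\Delta$ after an upward jump, and at least $K^+\Delta$ after a downward jump. Holding a constant level and making the smallest feasible adjustment at $T$ attains these two adjustment costs. Hence the optimal expected cost is
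\[
T\phi(q/T)+\text{an affine function of }q,\qquad \phi(\lambda):=\min_{x\in\mathcal X}\big(C(x)+\lambda Kx\big).
\]
Near $\lambda_0$ the function $\phi$ is of class $C^2$, and $\phi''(\lambda_0)=-K^2/C''(x_0)$.

Now let $T\lambda_0<1$, let $\xi=\pm1$ be a fair sign, and let $q=T(\lambda_0+\varepsilon\xi)$. Let $P^\xi$ be optimal given $\xi$. A policy that does not see $\xi$ faces the probability $T\lambda_0$. As $\varepsilon\downarrow0$,
\[
\min_P\E J_T(P)-\E J_T(P^\xi)=\frac{TK^2\varepsilon^2}{2C''(x_0)}+o(\varepsilon^2),\qquad
I(\xi;S_{[0,T]})=\frac{T\varepsilon^2}{2\lambda_0(1-T\lambda_0)}+o(\varepsilon^2).
\]
The ratio tends to $(1-T\lambda_0)K|C'(x_0)|/C''(x_0)$, which exceeds $\Lambda'$ for small $T$.
\end{proof}

\begin{remark}
If a convex $C$ is affine with nonzero slope near $x_0$, then $\phi$ has a kink at $\lambda_0$. In the example above the price is then of order $\varepsilon$, while the information is of order $\varepsilon^2$. So for piecewise linear costs, the linear bound of Theorem \ref{thm:info} does not extend to arbitrary demand.
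\end{remark}

We end with an analogue of Cover's universal portfolio theorem \cite{Cover}. Let $P^{a,b}$ denote reflection in $[a,b]\cap\mathcal X$.

\begin{corollary}
In the setting of Theorem \ref{thm:sharp} there is one policy $P$ such that, for every c\`adl\`ag path and every $T\ge1$,
\[
J_T(P)\le\inf_{a<b,\ a,b\in\mathcal X}J_T(P^{a,b})+2\Lambda\log(2T)+\Delta\max_{\mathcal X}|C'| .
\]
\end{corollary}

\begin{proof}
Let $\nu$ be uniform on the pairs $a<b$ with $l-\Delta\le a<l+\Delta$ and $l<b\le l+2\Delta$, and take $P=P^\nu$. Fix $[a,b]\subset\mathcal X$ and put $\varepsilon:=\Delta/T$. The set $[a-\varepsilon,a]\times[b,b+\varepsilon]$ has $\nu$-mass at least $1/(4T^2)$. Enlarging a band does not increase either of the two reflection terms \cite{BKR}. Moving each barrier by at most $\varepsilon$ moves the reflected path by at most $\varepsilon$. So every band in this set costs at most $J_T(P^{a,b})+\varepsilon T\max|C'|$. Now apply Theorem \ref{thm:sharp}(i).
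\end{proof}

\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma \ref{lem:band}}\label{app:band}

Put $\mathcal L:=\frac12\eta^2\partial_x^2+\theta\partial_x-\rho$. For $a<b$, let $\mathsf Gf$ be the solution of $\mathcal Lg=-f$ with $g(a)=g(b)=0$. If $f>0$ on $(a,b)$, the maximum principle and Hopf's lemma give $\mathsf Gf>0$ on $(a,b)$ and $(\mathsf Gf)'(a)>0>(\mathsf Gf)'(b)$.

\emph{Step 1. Construction.} Let $p:=\mathsf GC''$. The integral $\int_a^bp$ has a positive derivative in $b$, because $\partial_bp$ solves $\mathcal Lg=0$ with boundary values $0$ and $-p'(b)>0$. The integral tends to $0$ as $b\downarrow a$. Since $\inf C''>0$, it tends to infinity with $b-a$, uniformly in $a$. Hence the equation $\int_a^bp=K$ defines a smooth function $b=b(a,\theta)$, and $b-a$ is bounded in $a$.

Put $w:=-K^++\int_a^xp$. Then $\mathcal Lw+C'$ is a constant $\Phi(a,\theta)$. Evaluating it at the two endpoints gives $C'(a)<\Phi(a,\theta)<C'(b)$. Therefore $\Phi(\cdot,\theta)$ has a zero.

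Let a dot denote the derivative along a variation of $(a,\theta)$. The boundary conditions give
\[
\dot w(a)=\dot w(b)=0,\qquad \dot w'(a)=-p'(a)\dot a,\qquad \dot w'(b)=-p'(b)\dot b,
\]
and the equation gives $\dot w=\dot\theta\,\mathsf Gp-\dot\Phi\,\mathsf G1$. With $\dot\theta=0$ we find $\Phi_a=p'(a)/(\mathsf G1)'(a)>0$. So the zero $a=a_+(\theta)$ is unique and smooth in $\theta$. Put $a_-(\theta):=b(a_+(\theta),\theta)$. With $\dot\Phi=0$ we find
\begin{equation}\label{eq:deriv}
w_\theta=\mathsf Gp,\qquad a_+'=-\frac{(\mathsf Gp)'(a)}{p'(a)},\qquad a_-'=-\frac{(\mathsf Gp)'(b)}{p'(b)} .
\end{equation}

\emph{Step 2. Location.} Consider the model $\mu\equiv\theta$ started at any $x\in[a,b]$. Reflection $N$ in $[a,b]$, together with $y=w(Y)$, is a shadow pair with no defect. Its truncation $\widetilde N$ from Lemma \ref{lem:conf} costs no more than $N$, so $\Sigma=0$ in Lemma \ref{lem:id}. Strict convexity forces $\widetilde N=N$, and in particular $x\in[-R,R]$. Lemma \ref{lem:sep} at time $0$ now gives \eqref{eq:sep} for $(x,w(x))$.

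\emph{Step 3. Estimates.} We have $|\frac12\eta^2p'+\theta p|=|\rho w-C'|\le L$, $p(a)=0$ and $b-a\le2R$. Hence $p+|p'|\le M$. Since $\int_a^bp=K$, it follows that $b-a\ge c$, and that at least half of the mass of $p$ lies at distance at least $c$ from both endpoints.

Let $\chi$ solve $\mathcal L\chi=0$ with $\chi(0)=0$ and $\chi'(0)=1$. Then $cs\le\chi(s)\le Ms$ on $[0,2R]$. Every $C^2$ function $g$ with $g(a)=0$ satisfies
\[
g(x)=g'(a)\chi(x-a)+\frac2{\eta^2}\int_a^x\chi(x-s)\,\mathcal Lg(s)\,\d s .
\]
For $g=\mathsf Gp$ and $x=b$, this gives $c\le(\mathsf Gp)'(a)\le M$. For general $x$ it then gives $0\le\mathsf Gp\le M$. For $g=p$ it gives $p\le Mp'(a)$, so $c\le p'(a)\le M$. The estimates at $b$ are symmetric. The remaining bounds now follow from \eqref{eq:deriv}. \qed

\subsection{Proof of Theorem \ref{thm:multi}}

Here $c$ and $M$ depend only on $C$, $\mathcal K$ and $R$, and $\Lambda=\Lambda_R\ge1$ is chosen at the end.

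\emph{Step 1. A concave potential.} For $y\in\mathcal K$ put
\[
U_t(y):=-\Lambda\log\int\exp\big\{-\big(J_t(P^\xi)-y\cdot P^\xi_t\big)/\Lambda\big\}\,\nu(\d\xi),
\]
and let $\nu_{t,y}$ be the probability measure obtained by normalising this integral. Let $\bar p_t$ be the mean and $s_t$ the trace of the covariance of $P^\xi_t$ under $\nu_{t,0}$. Both are c\`adl\`ag in $t$.

The points $P^\xi_t$ lie in a ball of radius $R$, so $c\le\d\nu_{t,y}/\d\nu_{t,0}\le M$. The gradient of $U_t$ is minus the mean of $P_t^\xi$ under $\nu_{t,y}$. Its Hessian is minus the covariance divided by $\Lambda$. So $U_t$ is concave, and all these means are within $Ms_t/\Lambda$ of $\bar p_t$.

Let $\underline C_t$ be the minimum of $\int C(S_t+P^\xi_t)\,\nu_{t,y}(\d\xi)$ over the vertices $y$ of $\mathcal K$. Strong convexity and local Lipschitz continuity of $C$ give
\begin{equation}\label{eq:Cunder}
\underline C_t\ge C(S_t+\bar p_t)+(c-M/\Lambda)s_t .
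\end{equation}
Put $F_t:=U_t-\int_0^t\underline C_{t'}\,\d t'$, with $F_{0-}=0$. Since $k(\d P^\xi)\ge y\cdot\d P^\xi$, the argument following \eqref{eq:jensen} shows that $F_t$ is nondecreasing in $t$ at each vertex. Let $\overline F_t$ be the tangent plane of $F_t$ at $0$. It has slope $-\bar p_t$, and
\[
0\le\overline F_t-F_t\le\omega_t:=\max_{\mathcal K}(\overline F_t-F_t)\le Ms_t/\Lambda\qquad\text{on }\mathcal K .
\]

\emph{Step 2. An increasing affine minorant.} The cone of affine functions that are nonnegative on $\mathcal K$ is polyhedral. Choose generators $g_1,\dots,g_n$, scaled so that at each vertex each of them is either $0$ or at least $1$.

Suppose that an affine function $G$ satisfies $G\le F_t$ at the vertices. Write $\overline F_t-G=\sum_j\alpha_jg_j$, with the coefficient vector $\alpha\ge0$ of least norm, and define the update
\[
G':=\overline F_t-\sum_j(\alpha_j\wedge\omega_t)\,g_j .
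\]
Then $G'\ge G$ on $\mathcal K$. At each vertex, either $G'=G$ or $G'\le\overline F_t-\omega_t$. So $G'\le F_t$ at the vertices. The slope of $G'$ is within $Ms_t/\Lambda$ of $-\bar p_t$.

Fix $\varepsilon'\in(0,1]$. Start from $G_{0-}=0$, and update at the times
\[
t_0:=0,\qquad t_{i+1}:=\inf\big\{t>t_i:\ |\bar p_t-\bar p_{t_i}|+|s_t-s_{t_i}|\ge\varepsilon'e^{-t}\big\}.
\]
Keep $G$ constant in between. These times are nonanticipative, and they do not accumulate because $\bar p$ and $s$ are c\`adl\`ag. Define the policy $P$ by $G_t(y)=G_t(0)-y\cdot P_t$.

\emph{Step 3. The cost.} Since $G_t$ is nondecreasing on $\mathcal K$, each jump of $G_t(0)$ is at least the cost of the corresponding jump of $P$. Moreover $G_T\le F_T$ at the vertices, and hence on all of $\mathcal K$ by concavity. Thus
\[
\int_{[0,T]}k(\d P_t)\le G_T(0)\le U_T(0)-\int_0^T\underline C_t\,\d t .
\]
At all times, $|P_t-\bar p_t|\le Ms_t/\Lambda+M\varepsilon'e^{-t}$. In particular $|S+P|\le M$. For $\Lambda$ large, \eqref{eq:Cunder} then gives $C(S_t+P_t)\le\underline C_t+M\varepsilon'e^{-t}$. Therefore $J_T(P)\le U_T(0)+M\varepsilon'$, which is the first claim. The second follows as in the proof of Theorem \ref{thm:sharp}(ii). \qed

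\begin{thebibliography}{99}

\bibitem{AIS} J.~Amendinger, P.~Imkeller, and M.~Schweizer, \emph{Additional logarithmic utility of an insider}, Stochastic Process. Appl., 75 (1998), pp.~263--286.

\bibitem{AHM} O.~Anava, E.~Hazan, and S.~Mannor, \emph{Online learning for adversaries with memory: price of past mistakes}, in Advances in Neural Information Processing Systems 28, 2015.

\bibitem{BR} P.~Bank and F.~Riedel, \emph{Optimal consumption choice with intertemporal substitution}, Ann. Appl. Probab., 11 (2001), pp.~750--788.

\bibitem{BC} A.~R. Barron and T.~M. Cover, \emph{A bound on the financial value of information}, IEEE Trans. Inform. Theory, 34 (1988), pp.~1097--1100.

\bibitem{BB} A.~Blum and C.~Burch, \emph{On-line learning and the metrical task system problem}, Mach. Learn., 39 (2000), pp.~35--58.

\bibitem{BK} A.~Blum and A.~Kalai, \emph{Universal portfolios with and without transaction costs}, Mach. Learn., 35 (1999), pp.~193--205.

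\bibitem{BS} D.~B. Brown and J.~E. Smith, \emph{Information relaxations, duality, and convex stochastic dynamic programs}, Oper. Res., 62 (2014), pp.~1394--1415.

\bibitem{BKR} K.~Burdzy, W.~Kang, and K.~Ramanan, \emph{The Skorokhod problem in a time-dependent interval}, Stochastic Process. Appl., 119 (2009), pp.~428--452.

\bibitem{CCF} A.~Calvia, F.~Cannerozzi, and G.~Ferrari, \emph{Optimal policy characterization for a class of multi-dimensional ergodic singular stochastic control problems}, arXiv:2510.11158.

\bibitem{CSST} J.~Cao, D.~\v{S}i\v{s}ka, L.~Szpruch, and T.~Treetanthiploet, \emph{Logarithmic regret in the ergodic Avellaneda--Stoikov market making model}, preprint, 2024.

\bibitem{CST} S.~Christensen, C.~Strauch, and L.~Trottner, \emph{Learning to reflect: a unifying approach for data-driven stochastic control strategies}, arXiv:2104.11496.

\bibitem{Cover} T.~M. Cover, \emph{Universal portfolios}, Math. Finance, 1 (1991), pp.~1--29.

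\bibitem{Duncan} T.~E. Duncan, \emph{On the calculation of mutual information}, SIAM J. Appl. Math., 19 (1970), pp.~215--220.

\bibitem{FFR} S.~Federico, G.~Ferrari, and N.~Rodosthenous, \emph{Two-sided singular control of an inventory with unknown demand trend}, SIAM J. Control Optim., 61 (2023); extended version arXiv:2102.11555.

\bibitem{HT} J.~M. Harrison and M.~I. Taksar, \emph{Instantaneous control of Brownian motion}, Math. Oper. Res., 8 (1983), pp.~439--453.

\bibitem{KW} I.~Karatzas and H.~Wang, \emph{Connections between bounded-variation control and Dynkin games}, in Optimal Control and Partial Differential Equations, IOS Press, Amsterdam, 2001.

\bibitem{Lee} K.~Lee, \emph{From statistical risk to trading regret under transaction costs}, arXiv:2612.17402.

\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed., Springer, Berlin, 2001.

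\bibitem{PYY} G.~Pang, D.~Yao, and H.~Yin, \emph{Data-driven Brownian reflection control}, arXiv:2609.03870.

\bibitem{PK} I.~Pikovsky and I.~Karatzas, \emph{Anticipative portfolio optimization}, Adv. in Appl. Probab., 28 (1996), pp.~1095--1122.

\bibitem{Vovk} V.~Vovk, \emph{A game of prediction with expert advice}, J. Comput. System Sci., 56 (1998), pp.~153--173.

\bibitem{Wonham} W.~M. Wonham, \emph{Some applications of stochastic differential equations to optimal nonlinear filtering}, J. SIAM Ser. A Control, 2 (1965), pp.~347--369.

\end{thebibliography}
\end{document}
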